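# A Polynomial Query Lower Bound for Deterministic 1/2-Approximation of Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random set is, in expectation, a $1/2$-approximation for unconstrained maximization of a non-negative symmetric submodular function. Feldman showed that the same ratio can be obtained deterministically with $O(n)$ value queries. We prove that every deterministic $1/2$-approximation algorithm needs $\Omega((n/\log n)^{4/5})$ queries, even for cut functions of weighted graphs. The best earlier bound we know of at this ratio is $\Omega(\log n)$.

For cut functions we also show that the true complexity is sublinear: $O(n^{16/17}\log n)$ queries suffice if computation between queries is unrestricted. For $q$ below our lower bound, the best deterministic ratio for cut functions with $q$ queries lies between $1/2-O(q^{-1}\log n)$ and $1/2-\Omega(q^{-1})$. Finally, for Submodular Welfare with a fixed number $k\ge2$ of players having identical non-negative utilities, obtaining the optimal ratio $1-(1-1/k)^{k-1}$ deterministically requires $\Omega(\sqrt{n/\log n})$ queries.

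**Keywords:** symmetric submodular functions, query complexity, derandomization, maximum cut

## 1 Introduction

Let $f\colon 2^{\mathcal N}\to\mathbb R^+$ be a symmetric submodular function on a ground set of size $n$. The standard example is the cut function of a graph with non-negative weights. For the problem $\max\{f(S):S\subseteq\mathcal N\}$, Feige et al. [7] showed that a uniformly random set gives a $1/2$-approximation, and that any larger constant requires exponentially many value queries. Thus a randomized algorithm attains the optimal ratio without looking at the function. Feldman [8, Theorem 1.5] showed that a deterministic two-sided greedy algorithm attains exactly the same ratio, with no error term, using $O(n)$ queries.

We ask how far this number of queries can be reduced. For cut functions, Plevrakis et al. [12] proved that every constant ratio below $1/2$ takes $\Theta(\log n)$ deterministic queries, and that every constant ratio above $1/2$ takes $\Omega(n)$. They left the ratio $1/2$ itself unresolved, and there their bounds give only $\Omega(\log n)$ and $O(n)$. Our main result shows that the complexity at $1/2$ is polynomial.

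**Theorem 1.1.** *There is a constant $c>0$ such that, for all large enough $n$ and all $1\le q\le c\,(n/\log n)^{4/5}$, every deterministic algorithm making at most $q$ value queries has approximation ratio at most $1/2-c/q$ on the cut function of some weighted $n$-vertex graph. In particular, a deterministic $1/2$-approximation for non-negative symmetric submodular functions requires $\Omega((n/\log n)^{4/5})$ queries.*

Hence the query complexity of Feldman's algorithm can be improved by a factor of at most $n^{1/5+o(1)}$. One might expect a more careful graph construction to give $\Omega(n)$. Our second result rules this out.

**Theorem 1.2.** *There is a deterministic algorithm, with unrestricted running time, that finds a $1/2$-approximate maximum cut of a weighted $n$-vertex graph using $O(n^{16/17}\log n)$ value queries.*

The term $c/q$ in Theorem 1.1 is the right one for cut functions, up to a logarithmic factor.

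**Theorem 1.3.** *For every $\varepsilon\in(0,1/2)$, there is a deterministic algorithm that finds a $(1/2-\varepsilon)$-approximate maximum cut of a weighted $n$-vertex graph using $O(\varepsilon^{-1}\log n)$ value queries.*

We do not determine the exact exponent at ratio $1/2$. It lies in $[4/5,16/17]$ for cut functions, and in $[4/5,1]$ for general symmetric submodular functions.

Our last result concerns Submodular Welfare (SW) with identical utilities. Here $f$ is non-negative and submodular, and we seek a partition $S_1,\dots,S_k$ of $\mathcal N$ maximizing $\sum_j f(S_j)$. Feldman [8, Theorem 1.6] showed that a random assignment, which makes no queries, has ratio $\rho_k=1-(1-1/k)^{k-1}$, and that any larger constant requires exponentially many queries. Derandomizing this algorithm without loss also has a polynomial cost.

**Theorem 1.4.** *For every fixed $k\ge2$ there is a constant $c_k>0$ such that, for all large enough $n$ and all $1\le q\le c_k\sqrt{n/\log n}$, every deterministic algorithm making at most $q$ value queries has approximation ratio at most $\rho_k-c_k/q$ for SW with $k$ players having identical non-negative submodular utilities.*

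### 1.1 Our Techniques

As in [7, 12], our adversary answers according to the complete graph, so the algorithm obtains at most $n^2/4$. Those works hide a cut of value less than $n^2/2$, which only excludes ratios above $1/2$. We must hide a cut of value *more* than $n^2/2$, which exceeds the entire weight of the graph that the algorithm appears to see. The construction has two steps.

- We build a nearly bipartite graph that agrees with all $q$ answers and has a cut of value $n^2/2-O(q^{3/2}\log^2n)$. Repeated partial coloring, in the spirit of Beck and Fiala [2], places all but $O(q\log n)$ vertices. The remaining vertices are placed at random, and the resulting errors are cancelled on the edges between them.
- We add weight $\Omega(n^2/q)$ across this cut without changing any answer. A loop at $u$ is never cut. The queries cannot distinguish $u$ from a suitable signed combination of vertices on the opposite side. Substituting this combination for one end of the loop gives a signed star of total weight $1$ that contributes nothing to any query.

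The gain exceeds the loss until $q$ is roughly $n^{4/5}$.

Theorem 1.2 rests on a linear test. If signs $o_u\in\{\pm1\}$ describe a cut, then every cut edge has $o_u+o_v=0$. A signed sum of the terms $w_{uv}(o_u+o_v)/2$ therefore lower bounds the uncut weight of $o$. This sum is linear in $o$, so on a block of $t\times t$ pairs it can be learned with $O(t)$ queries. We show that a few such sums detect an $\Omega(1/\sqrt t)$ fraction of the uncut weight, on average over any given distribution of cuts. We then apply multiplicative weights [11] to the set of all cuts.

### 1.2 Related Work

The two-sided greedy algorithm is due to Buchbinder et al. [4]. For functions that need not be symmetric, Buchbinder and Feldman [3] gave a deterministic $1/2$-approximation with $O(n^2)$ queries. Li et al. [10] showed that beating $1/4$ by a constant for such functions requires $\Omega(n/\log n)$ queries, even with randomization. A bound of that kind, on the expected ratio, cannot hold for symmetric functions at ratio $1/2$.

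Fixed families of sets that always contain a good solution were studied by Chekuri et al. [5] and Adamczyk et al. [1]. The latter obtain a deterministic non-adaptive $(1/4-\varepsilon)$-approximation for general non-negative submodular functions, for every fixed $\varepsilon>0$.

The closest work to ours is [12], which perturbs the complete graph by a rank-one matrix that the queries cannot see. Lee et al. [9] showed that computing the total weight of a graph exactly takes at least $n/2$ deterministic cut queries. Our second step is a quantitative form of this phenomenon in which all the hidden weight crosses one cut.

## 2 Preliminaries

We write $\bar S=\mathcal N\setminus S$. A function $f$ is *symmetric* if $f(S)=f(\bar S)$ for all $S$, and *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. A value query returns $f(S)$ exactly. Algorithms may be adaptive, and only their queries are counted. The characteristic vectors of $S$ and $\{u\}$ are $\mathbf 1_S$ and $\mathbf 1_u$, and $x(S)=\sum_{u\in S}x_u$.

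A weighted graph has a real weight $w_{uv}\ge0$ on each unordered pair of distinct vertices. For disjoint sets $A,B$, let $w(A,B)$ be the weight between them. The cut function is $f(S)=w(S,\bar S)$. Since $2w(A,B)=f(A)+f(B)-f(A\cup B)$, three queries determine $w(A,B)$. In particular, we can simulate queries to any induced subgraph.

Besides Hoeffding's inequality, we use three known results.

**Lemma 2.1** (Cohen et al. [6, Lemma 1]). *Let $(b_e)_{e\in E}$ be finitely many vectors in $\mathbb R^d$, and let $\alpha>0$. There are numbers $\lambda_e\in[0,1]$, at most $d/\alpha$ of which differ from $1$, such that $\lambda_e^2\,b_e^\top\Sigma^+b_e\le\alpha$ for every $e$. Here $\Sigma=\sum_e\lambda_e^2b_eb_e^\top$, and $\Sigma^+$ is its pseudoinverse.*

**Lemma 2.2** (matrix Chernoff bound [14]). *Suppose $\sum_{e\in E}p_ep_e^\top=I$ in a space of dimension at most $d$, and $\|p_e\|^2\le\alpha$ for all $e$. Let $R$ contain each $e$ independently with probability $\rho$. Then $\sum_{e\in R}p_ep_e^\top\succeq(\rho/2)I$ with probability at least $1-d\,e^{-\rho/(8\alpha)}$.*

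**Lemma 2.3** (special case of the Hanson–Wright inequality [13]). *There is an absolute constant $C_0$ with the following property. Let $a_u$ be independent mean-zero variables with $|a_u|\le2$, and suppose $\sum_{u<v}t_{uv}^2\le\sigma^2$. Then, for $n\ge2$,*
$$\Pr\Big[\Big|\sum_{u<v}t_{uv}a_ua_v\Big|>C_0\sigma\ln n\Big]\le n^{-4}.$$

## 3 Lower Bound for Unconstrained Symmetric Submodular Maximization

This section proves Theorem 1.1. Fix sets $Q_1,\dots,Q_{d-1}\subseteq\mathcal N$, which will be the queries and the output of the algorithm. For $u\in\mathcal N$, let
$$b_u=(1,\mathbf 1[u\in Q_1],\dots,\mathbf 1[u\in Q_{d-1}])\in\mathbb R^d.$$
Vectors $x,y\in\mathbb R^{\mathcal N}$ are *equivalent* if $\sum_ux_ub_u=\sum_uy_ub_u$. Equivalent vectors have the same sum on $\mathcal N$, on each $Q_i$ and on each $\bar Q_i$.

### 3.1 Hiding a Partition

The following lemma expresses most vectors of a family through a random subfamily, using small coefficients. We apply it first to vertices and later to edges.

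**Lemma 3.1.** *Let $(b_e)_{e\in E}$ be finitely many vectors in $\mathbb R^d$, and let $\alpha,\rho\in(0,1]$. There is a set $H\subseteq E$ with $|H|\le d/\alpha$ for which the following holds. Call $R\subseteq E$ **good** if some matrix $T\in\mathbb R^{R\times(E\setminus H)}$ satisfies, for all $e\in E\setminus H$ and $g\in R$,*
$$b_e=\sum_{g'\in R}T_{g'e}b_{g'},\qquad |T_{ge}|\le\frac{2\alpha}{\rho},\qquad \sum_{e'\in E\setminus H}T_{ge'}^2\le\frac{4\alpha}{\rho^2}.$$
*Then $E$ is good. Moreover, a set containing each element independently with probability at least $\rho$ is good with probability at least $1-d\,e^{-\rho/(8\alpha)}$.*

*Proof.* Take $\lambda$ and $\Sigma$ from Lemma 2.1, and let $H=\{e:\lambda_e\ne1\}$. Working in the range of $\Sigma$, put $p_e=\Sigma^{-1/2}(\lambda_eb_e)$. Then $\sum_ep_ep_e^\top=I$ and $\|p_e\|^2\le\alpha$.

Suppose that $S=\sum_{g\in R}p_gp_g^\top\succeq(\rho/2)I$, and define $T_{ge}=\lambda_g\,p_g^\top S^{-1}p_e$. For $e\notin H$,
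$$\sum_{g\in R}T_{ge}b_g=\Sigma^{1/2}\sum_{g\in R}p_gp_g^\top S^{-1}p_e=\Sigma^{1/2}p_e=b_e.$$
Also $|T_{ge}|\le\|S^{-1}\|\,\alpha\le2\alpha/\rho$, and $\sum_eT_{ge}^2\le\|S^{-1}p_g\|^2\le4\alpha/\rho^2$. Thus $R$ is good. The condition on $S$ holds for $R=E$ and is preserved when $R$ grows, so Lemma 2.2 completes the proof. ∎

The next lemma is stated for $k$ parts because Section 6 needs that generality. Here we use only $k=2$.

**Lemma 3.2.** *For every $k\ge2$ and $\gamma\in(0,1)$ there is a constant $C\ge2$ such that, whenever $n$ is large enough and $n>Cd\ln n$, there is a partition $\mathcal N=P_1\cup\dots\cup P_k\cup Z$ with $|Z|\le Cd\ln n$ and the following properties.*

*(a) There are vectors $x^1,\dots,x^k$, each equivalent to $\mathbf 1_{\mathcal N}$, such that $x^j$ agrees with $k\mathbf 1_{P_j}$ outside $Z$ and has entries in $[0.9,1.1]$ on $Z$.*

*(b) There is a set $U\subseteq P_1$ with $|P_1\setminus U|\le\gamma n$ such that, for each $u\in U$, some vector $c^u$ supported on $P_2$ is equivalent to $\mathbf 1_u$ and has $\|c^u\|_\infty\le Cd/n$.*

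*Proof.* We color elements in rounds, and $P_j$ is the set that receives color $j$. Let $A$ be the set of uncolored elements. Initially $A=\mathcal N$ and $x^j=\mathbf 1_{\mathcal N}$. We maintain (a) with $A$ in place of $Z$, together with $\sum_jx^j=k\mathbf 1_{\mathcal N}$. Once $|A|\le Cd\ln n$, we stop and set $Z=A$. Throughout, $C$ is sufficiently large in terms of $k$ and $\gamma$.

*One round.* Apply Lemma 3.1 to $(b_u)_{u\in A}$ with $\alpha=2d/|A|$ and $\rho=1/4$. Then $|H|\le|A|/2$. A sample of rate $1/4$ fails to be good with probability at most $n^{1-C/64}<1/3$. By Markov's inequality, its size exceeds $3|A|/8$ with probability at most $2/3$. Hence we can fix a good set $R$ with $|R|\le3|A|/8$, and its matrix $T$. The set $F=A\setminus(H\cup R)$ has size at least $|A|/8$.

Color each $u\in F$ independently, using color $j$ with probability $x^j_u/k$. Let
$$\xi_u^j=k\cdot\mathbf 1[u\text{ gets color }j]-x_u^j.$$
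Add $\xi^j_u$ to $x^j_u$ for each $u\in F$, and subtract $\sum_{u\in F}T_{gu}\xi_u^j$ from $x_g^j$ for each $g\in R$. This preserves $\sum_ux^j_ub_u$. It also preserves $\sum_jx^j$, because $\sum_j\xi^j_u=0$.

Each $\xi^j_u$ has mean zero and ranges over an interval of length $k$, and $\sum_uT_{gu}^2\le128d/|A|$. By Hoeffding's inequality and a union bound, with probability at least $1-2kn^{-3}$,
$$\Big|\sum_{u\in F}T_{gu}\xi_u^j\Big|\le16k\sqrt{\frac{d\ln n}{|A|}}\qquad\text{for all }g\in R\text{ and all }j.\tag{1}$$

If $|A|\ge\gamma n/2$, we require one more event. Before coloring, apply Lemma 3.1 to $(b_u)_{u\in F}$ with $\alpha'=2d/(\gamma|F|)$ and $\rho'=1/(2k)$. This gives a set $H'$ of size at most $\gamma|F|/2$. Each element of $F$ gets color $2$ with probability at least $\rho'$, and $\alpha'\le16/(\gamma C\ln n)$. So the elements of $F$ colored $2$ form a good set with probability at least $1-1/n$. Fix a coloring for which the required events hold, and remove $F$ from $A$.

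*Property (a).* The size of $A$ shrinks by a factor of $7/8$ or better in each round, and exceeds $Cd\ln n$ at the start of each round. By (1), the total change to an uncolored coordinate is always at most
$$\frac{16k}{\sqrt C}\sum_{i\ge0}(7/8)^{i/2}\le0.1.$$
This maintains the invariant and proves (a).

*Property (b).* Let $U$ consist of the elements of color $1$ that lie in $F\setminus H'$ in some round with $|A|\ge\gamma n/2$. In such a round $|F|\ge\gamma n/16$. The second application of Lemma 3.1 therefore gives a vector $c^u$ supported on $P_2$ and equivalent to $\mathbf 1_u$, with
$$\|c^u\|_\infty\le\frac{2\alpha'}{\rho'}\le\frac{128kd}{\gamma^2n}\le\frac{Cd}{n}.$$
The sets $H'$ have total size at most $\gamma n/2$, and at most $\gamma n/2$ elements are colored in the other rounds. Thus $|P_1\setminus U|\le\gamma n$. ∎

### 3.2 Placing the Remaining Vertices

Placing $Z$ arbitrarily would cost order $|Z|^2$ in the final cut. The next lemma reduces this to about $|Z|\sqrt d$. For a pair $e$ of vertices, let $b_e\in\mathbb R^d$ have first coordinate $1$, followed by the indicators that $Q_1,\dots,Q_{d-1}$ separate the pair.

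**Lemma 3.3.** *Let $Z\subseteq\mathcal N$ and $z\in[-0.1,0.1]^Z$. There are signs $o\in\{\pm1\}^Z$ and real numbers $h_e$, indexed by the pairs in $Z$, with the following properties. Writing $a=o-z$ and $a_{uv}=a_ua_v$,*

1. $\sum_eh_eb_e=\sum_ea_eb_e$;
2. $1-o_uo_v+h_{uv}\ge0$ *for every pair* $uv$;
3. $\sum_e|h_e|=O(|Z|\sqrt d\,\ln n+d\ln^2n)$.

*Proof.* Let $C_1=30C_0$, and let $E_0$ be the set of pairs in $Z$. As long as $|E_j|>C_1^2d\ln^2n$, apply Lemma 3.1 to $E_j$ with $\alpha=2d/|E_j|$, $\rho=1$ and $R=E_j$. Let $E_{j+1}$ be the resulting set $H$, and let $T^j$ be the matrix. Then $|E_{j+1}|\le|E_j|/2$, and every row of $T^j$ has squared norm at most $8d/|E_j|$. Let $E_J$ be the last set.

For $j<J$, put $\theta_j=C_1\ln n\sqrt{d/|E_j|}$. These numbers are at most $1$, and each is at least $\sqrt2$ times the previous one. Set $\theta_e=\theta_j$ for $e\in E_j\setminus E_{j+1}$, and $\theta_e=1$ for $e\in E_J$. None of these choices depends on $o$.

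Choose the signs $o_u$ independently with $\mathbb E[o_u]=z_u$. For $j<J$ and $g\in E_j$, let
$$r_g^j=\sum_{e\in E_j\setminus E_{j+1}}T^j_{ge}(1-\theta_j)a_e.$$
For every pair $g$, define
$$h_g=\theta_ga_g+\sum_{j<J:\ g\in E_j}r_g^j.$$
Lemma 3.1 gives $\sum_{g\in E_j}r^j_gb_g=\sum_{e\in E_j\setminus E_{j+1}}(1-\theta_j)a_eb_e$. So property 1 holds for every choice of signs.

The variables $a_u$ are independent and have mean zero. By Lemma 2.3, $|r_g^j|\le\theta_j/10$ except with probability $n^{-4}$. There are at most $\sum_j|E_j|\le n^2$ pairs $(g,j)$, so we can fix signs for which all these bounds hold. Summing a geometric series,
$$|h_g-\theta_ga_g|\le\frac{\theta_g}{10(1-2^{-1/2})}\le0.35\,\theta_g.$$

Each $a_u$ has the sign of $o_u$ and absolute value in $[0.9,1.1]$. If $o_u=o_v$, then $h_{uv}\ge(0.81-0.35)\theta_{uv}\ge0$. In all cases $|h_{uv}|\le1.56\,\theta_{uv}<2$. This proves property 2. Finally,
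$$\sum_e\theta_e\le\sum_{j<J}C_1\ln n\sqrt{d|E_j|}+|E_J|=O(|Z|\sqrt d\,\ln n+d\ln^2n),$$
which gives property 3. ∎

### 3.3 The Hard Graph

*Proof of Theorem 1.1.* Run the algorithm on the complete graph with unit weights. Let $d=q+2$, and let $Q_1,\dots,Q_{d-1}$ list its queries and its output, with repetitions if necessary. We construct a graph in which every $Q_i$ has value $|Q_i||\bar Q_i|$. On that graph the algorithm follows the same computation path and obtains at most $n^2/4$.

Apply Lemma 3.2 with $k=2$ and $\gamma=1/8$. For large $n$, the bound on $q$ gives $n>Cd\ln n$ and $|Z|\le n/8$. Since $2|P_1|+x^1(Z)=n$, we have $|P_1|\ge n/2-|Z|$, and hence $|U|\ge n/4$.

The vector $z=x^1-\mathbf 1_{\mathcal N}$ is equivalent to zero. It equals $1$ on $P_1$ and $-1$ on $P_2$, and lies in $[-0.1,0.1]$ on $Z$. Apply Lemma 3.3 to its restriction to $Z$. Extend $o$ by $o_u=z_u$ outside $Z$, and extend $a$ and $h$ by zeros. Then $o-a=z$, so $o$ and $a$ are equivalent. Let $O=\{u:o_u=1\}$.

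*First step.* Define
$$w'_{uv}=1-o_uo_v+h_{uv}.$$
These weights are non-negative by property 2. By property 1 and the equivalence of $o$ and $a$,
$$w'(Q_i,\bar Q_i)=|Q_i||\bar Q_i|-o(Q_i)\,o(\bar Q_i)+a(Q_i)\,a(\bar Q_i)=|Q_i||\bar Q_i|.$$
For the same reasons, the total weight is
$$\binom n2-\frac{o(\mathcal N)^2-n}{2}+\frac{a(\mathcal N)^2-\|a\|_2^2}{2}=\frac{n^2-\|a\|_2^2}{2}\ge\frac{n^2}2-|Z|.$$
A pair that $O$ does not separate has weight $h_{uv}$. Property 3 and $|Z|=O(d\ln n)$ now give
$$w'(O,\bar O)\ge n^2/2-O(d^{3/2}\ln^2n).$$

*Second step.* Let $\kappa=2n/(Cd)$. Obtain $w$ from $w'$ by adding $\kappa c^u_v$ to the weight of $uv$, for every $u\in U$ and $v\in P_2$. Each such pair had weight $2$, and $|\kappa c^u_v|\le2$. So $w$ is non-negative.

Consider the star added at $u$, and recall that $c^u$ is equivalent to $\mathbf 1_u$. If $u\in Q_i$, the star contributes $\kappa c^u(\bar Q_i)=0$ to the value of $Q_i$. If $u\notin Q_i$, it contributes $\kappa c^u(Q_i)=0$. Thus no $Q_i$ changes its value. On the other hand, the whole star crosses $O$, and its weight is $\kappa c^u(\mathcal N)=\kappa$. Therefore
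$$w(O,\bar O)\ge\frac{n^2}2+\frac{n^2}{2Cd}-O(d^{3/2}\ln^2n)\ge\frac{n^2}{2}+\frac{n^2}{4Cd}.$$
The last inequality holds when $d^{5/2}\ln^2n$ is a small enough multiple of $n^2$, which is the case for a small enough $c$.

The approximation ratio on $w$ is at most
$$\frac1{2+1/(Cd)}\le\frac12-\frac1{5Cd}.$$
Since $d\le3q$, the theorem follows. ∎

## 4 A $(1/2-\varepsilon)$-Approximation for Cut Functions

This section proves Theorem 1.3 through two statements that are used again in Section 5. Let $W$ be the total weight of the graph. We first contract the graph to a few parts while losing little weight.

**Lemma 4.1.** *Let $M$ be a power of two. With $O(M\log n)$ queries, one can deterministically partition the vertices into at most $2M$ parts, each of size at most $\lceil n/M\rceil$, so that the total weight inside parts is at most $4W/M$.*

*Proof.* For $\eta\in(0,1/2]$, there is a non-empty list of $O(\eta^{-2}\log n)$ sets such that every pair of vertices is separated by at least a $1/2-\eta$ fraction of them. A random list has this property with positive probability, by Hoeffding's inequality and a union bound. Given a part $G$, we split it by the set $B$ in the list that maximizes $w(G\cap B,G\setminus B)$. At most a $1/2+\eta$ fraction of the weight inside $G$ remains inside the two pieces.

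Write $M=2^s$. Start with one part and perform $s$ rounds, splitting every part in round $i$ with $\eta=\frac12(s-i+1)^{-2}$. The weight left inside parts is at most
$$2^{-s}W\prod_{j\ge1}(1+j^{-2})\le4W/M.$$
The number of queries is $O\big(\sum_{i\le s}2^i(s-i+1)^4\log n\big)=O(M\log n)$. Finally, cut each part into pieces of size $\lceil n/M\rceil$ and at most one smaller piece. ∎

The following observation describes the two-sided greedy algorithm of [4, 8] on a contracted graph.

**Observation 4.2.** *Suppose a set $Z$ is already split into sides $X$ and $Y$, and $\bar Z$ is partitioned into $\ell$ parts. Let $W_Z$ be the weight inside $Z$, and let $I$ be the total weight inside the $\ell$ parts. With $O(\ell)$ queries, one can find a cut of value at least $w(X,Y)+(W-W_Z-I)/2$.*

*Proof.* Process the parts one at a time. Put each on the side that cuts at least half of its weight to the vertices already placed. ∎

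*Proof of Theorem 1.3.* Apply Lemma 4.1 with the least power of two $M\ge2/\varepsilon$, and then Observation 4.2 with $Z=\varnothing$. The resulting cut has value at least $(1/2-2/M)W\ge(1/2-\varepsilon)W$. ∎

## 5 A $1/2$-Approximation for Cut Functions with Sublinearly Many Queries

This section proves Theorem 1.2. Contraction loses $O(W/M)$, and we recover this loss by doing better than $1/2$ on one small induced subgraph.

**Proposition 5.1.** *There is a constant $c'>0$ and a deterministic algorithm with the following guarantee. Given a weighted graph with $m\ge2$ vertices, total weight $W$ and maximum cut value $\mathrm{opt}$, it makes $O(m^{8/5}\log m)$ queries and returns a cut of value at least $\mathrm{opt}/2+c'm^{-1/5}W$.*

We first derive the theorem from the proposition.

*Proof of Theorem 1.2.* We may assume that $n$ is large, since for bounded $n$ we can use Observation 4.2 with singleton parts. Let $r=\lceil n^{7/17}\rceil$, and let $M=\Theta(n^{16/17})$ be a power of two with a sufficiently large implied constant.

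Apply Lemma 4.1, and distribute the parts as evenly as possible among $r$ bundles. The union of any two bundles has $O(n/r)$ vertices. For such a union $D$, the weight between distinct parts in $D$ is $\frac12\big(\sum_{G\subseteq D}f(G)-f(D)\big)$, where the sum is over parts. So $O(M+r^2)$ queries suffice to find the union $Z$ that maximizes this weight. The edges between parts have weight at least $W/2$, and each lies in some union of two bundles. Hence $W_Z\ge W/r^2$.

Let $\mathrm{opt}_Z$ be the maximum cut value of the subgraph induced by $Z$. Split $Z$ using Proposition 5.1, and extend the cut using Observation 4.2. For some constant $c''>0$, its value is at least
$$\frac{\mathrm{opt}_Z+W-W_Z}{2}+c''\Big(\frac rn\Big)^{1/5}\frac W{r^2}-\frac{2W}M.$$
The first term is at least half of the maximum cut value of the whole graph. The second is $\Theta(n^{-16/17})W$, so it outweighs the third by the choice of $M$. The number of queries is
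$$O\big(M\log n+r^2+(n/r)^{8/5}\log n\big)=O(n^{16/17}\log n).\qquad∎$$

### 5.1 Testing a Block

For the rest of this section, the graph has vertex set $V$ of size $m$, and cuts are vectors $o\in\{\pm1\}^V$. For a set $R$ of pairs, let $w(R)$ be its weight, and let
$$\mathrm{unc}_R(o)=\sum_{uv\in R}w_{uv}\,\mathbf 1[o_u=o_v]$$
be the weight in $R$ that $o$ leaves uncut. A *rectangle* is a set $A\times B$ with $A$ and $B$ disjoint.

**Lemma 5.2.** *Let $R=A\times B$ be a rectangle with $|A|,|B|\le t$, and let $\mu$ be a known distribution over cuts. With $O(t\log m)$ queries, one can deterministically compute a function $p_R$ such that*
$$0\le p_R(o)\le\mathrm{unc}_R(o)\ \text{ for every cut }o,\qquad \mathbb E_\mu[p_R]\ge\frac{\mathbb E_\mu[\mathrm{unc}_R]}{48\sqrt t}.$$

*Proof.* For $g\in\{\pm1\}^A$, let $\varphi_g(o)$ be the number $\frac1{3\sqrt t}\sum_{u\in A}g_uo_u$ truncated to $[-1,1]$. For $u\in A$ and $v\in B$, define
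$$\psi_g(u,v)=\mathbb E_\mu\Big[\varphi_g(o)\,\frac{o_u+o_v}2\Big],\qquad\pi_{uv}=\Pr_\mu[o_u=o_v].$$
We claim that a uniformly random $g$ satisfies, with probability at least $1/4$,
$$|\psi_g(u,v)|\ge\frac{\pi_{uv}}{6\sqrt t}.\tag{2}$$

This is trivial if $\pi_{uv}=0$. Otherwise, let $g^+$ and $g^-$ be $g$ with coordinate $u$ set to $1$ and $-1$, and let $Y=\sum_{u'\in A\setminus\{u\}}g_{u'}o_{u'}$. The quantity $o_u(\varphi_{g^+}(o)-\varphi_{g^-}(o))$ is always non-negative, and it equals $2/(3\sqrt t)$ when $|Y|\le2\sqrt t$.

For each fixed $o$, Chebyshev's inequality gives $\Pr_g[|Y|>2\sqrt t]\le1/4$. By Markov's inequality, with probability at least $1/2$ over the coordinates other than $u$,
$$\Pr_\mu\big[o_u=o_v\text{ and }|Y|\le2\sqrt t\big]\ge\pi_{uv}/2.$$
Since $(o_u+o_v)/2=o_u\mathbf 1[o_u=o_v]$, in this event $\psi_{g^+}(u,v)-\psi_{g^-}(u,v)\ge\pi_{uv}/(3\sqrt t)$. Then at least one of $g^+$ and $g^-$ satisfies (2), which proves the claim.

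By Hoeffding's inequality and a union bound, there is a list of $O(\log m)$ vectors $g$ such that, for every pair in $R$, at least $1/8$ of them satisfy (2). This property does not involve the weights, so such a list can be found without queries. For $g$ in the list, let $\sigma_g(u,v)\in\{\pm1\}$ be the sign of $\psi_g(u,v)$, chosen arbitrarily at zero, and define
$$L_g(o)=\sum_{uv\in R}\sigma_g(u,v)\,w_{uv}\,\frac{o_u+o_v}2.$$

This function is linear in $o$. For $u\in A$, the coefficient of $o_u$ is $\frac12\big(w(\{u\},B^+)-w(\{u\},B^-)\big)$, where $B^\pm=\{v\in B:\sigma_g(u,v)=\pm1\}$. The coefficients for $B$ are analogous. Thus $O(t)$ queries determine $L_g$.

Let $p_R$ be the average of $|L_g|$ over the list. Only uncut pairs contribute to $L_g(o)$, so $p_R\le\mathrm{unc}_R$. Moreover,
$$\mathbb E_\mu|L_g|\ge\mathbb E_\mu[\varphi_gL_g]=\sum_{uv\in R}w_{uv}|\psi_g(u,v)|.$$
Averaging over the list and using (2) completes the proof. ∎

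### 5.2 Choosing the Blocks

The algorithm first computes $W$ from the $m$ singleton queries. We may assume $W>0$. Set
$$t=\lceil m^{2/5}\rceil,\qquad s=\lceil m/t\rceil,\qquad\delta=\frac{1}{10^6\sqrt t},\qquad\omega=\frac{\delta W}{m}.$$

**Blocks.** Split $V$ into groups $A_1,\dots,A_s$ of size at most $t$, and learn the weight of every pair inside a group. *Strip* $i$ consists of the *columns* $A_i\times\{v\}$ with $v$ in a later group. Query the weight of every column. For each column of weight more than $\omega$, learn the weights of all its pairs. Let $K$ be the set of pairs whose weights have been learned.

In each strip, pack the remaining columns into *blocks*, closing a block once it has $t$ columns or weight at least $\omega$. Every block is a rectangle with sides of size at most $t$ and weight at most $2\omega$. The blocks and $K$ partition the set of all pairs. The number of blocks is at most
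$$s(m/t+1)+W/\omega=O(m^{6/5}).$$
These steps use $O(mt+sm+tW/\omega)=O(m^{8/5})$ queries.

**Weights on cuts.** Let $\Omega=\{o:\mathrm{unc}_K(o)\le W/10\}$. The algorithm tests each block at most once. Let $P(o)$ be the sum of $p_R(o)$ over the tested blocks, and define
$$\Phi=\sum_{o\in\Omega}e^{-P(o)/(2\omega)},\qquad\mu(o)=\frac{e^{-P(o)/(2\omega)}}{\Phi}\quad(o\in\Omega).$$

**Scores.** For the current $\mu$, the algorithm keeps a list $\mathcal S$ of $O(\log m)$ cuts from $\Omega$. The list is chosen so that, for every pair $uv$, the fraction of its cuts with $o_u=o_v$ is within $0.01$ of $\Pr_\mu[o_u=o_v]$. Such a list exists by Hoeffding's inequality, and finding it takes no queries. Define
$$\mathrm{sc}(R)=\frac1{|\mathcal S|}\sum_{o\in\mathcal S}\mathrm{unc}_R(o)-\frac{w(R)}{10}.$$
The score is additive over disjoint sets of pairs, and the score of a rectangle takes $O(\log m)$ queries to compute. Let $R_i$ be the union of the currently untested blocks of strip $i$. Any union of blocks from one strip is a rectangle.

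**Algorithm 1: Block Testing**

1. If $\Omega=\varnothing$, stop and report failure.
2. Repeat the following *phase*.
   - (a) Query the cuts in $\mathcal S$. If one has value at least $0.6W$, return it.
   - (b) Find a strip $i$ with $\mathrm{sc}(R_i)\ge0.05\,w(R_i)+W/(10s)$.
   - (c) While $\mathrm{sc}(R_i)>0$:
     - Find a block $R\subseteq R_i$ of positive score by binary search.
     - Test $R$ using Lemma 5.2 with the current $\mu$.
     - Update $P$, $\Phi$, $\mu$, $\mathcal S$ and $R_i$.
     - If $\Phi<e^{-m/2}$, stop and report failure.

Initially $\Phi\le2^m$. Since $0\le p_R\le2\omega$, a test decreases $\ln\Phi$ by an amount in $[0,1]$. Hence the total decrease of $\ln\Phi$ during the run is at most $m\ln2+m/2+1\le3m$.

**Lemma 5.3.** *The tested blocks always have total weight at most $W/20$, and a strip as in Step 2(b) always exists.*

*Proof.* A block $R$ has positive score when it is selected, so at that time $\mathbb E_\mu[\mathrm{unc}_R]\ge0.09\,w(R)\ge w(R)/20$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 5.2 shows that testing $R$ decreases $\ln\Phi$ by at least
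$$\frac{\mathbb E_\mu[p_R]}{4\omega}\ge\frac{w(R)}{3840\,\omega\sqrt t}.$$
The tested weight is therefore at most $3m\cdot3840\,\omega\sqrt t\le W/20$.

If Step 2(b) is reached, every cut in $\mathcal S$ leaves more than $0.4W$ uncut. At most $0.1W$ of this lies in $K$, and at most $0.05W$ lies in tested blocks. Thus
$$\sum_i\mathrm{sc}(R_i)\ge0.25W-0.1W\ge\sum_i\Big(0.05\,w(R_i)+\frac{W}{10s}\Big),$$
and some strip has the required score. ∎

**Lemma 5.4.** *Algorithm 1 terminates after $O(m^{8/5}\log m)$ queries.*

*Proof.* At most $300m$ phases decrease $\ln\Phi$ by $0.01$ or more. Consider any other completed phase. Let $\mu$ and $\mu'$ be the distributions at its start and end, and let $D$ be the rectangle $R_i$ at its start.

Since $P$ only increases, $\mu'\le e^{0.01}\mu$ pointwise. So the two distributions have total variation distance at most $0.01$. Allowing for the errors of the two lists, the score of $D$ drops by at most $0.03\,w(D)$ during the phase. By Step 2(b), it is still at least $W/(10s)$ at the end.

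At that time the untested part of $D$ has score at most zero. Hence the blocks tested in this phase have total score, and therefore total weight, at least $W/(10s)$. There can be only $O(s)$ such phases.

So there are $O(m)$ phases, and Steps 2(a) and 2(b) use $O(ms\log m)=O(m^{8/5}\log m)$ queries in total. Each iteration of Step 2(c) uses $O(\log^2m+t\log m)$ queries and tests a new block. There are $O(m^{6/5})$ blocks, which gives the same bound. ∎

*Proof of Proposition 5.1.* Run Algorithm 1, and also run Observation 4.2 with $Z=\varnothing$ and singleton parts. Return the best cut found.

If $\mathrm{opt}<(1-\delta)W$, the greedy cut has value at least $W/2\ge\mathrm{opt}/2+\delta W/2$.

Otherwise, an optimal cut $o^*$ leaves at most $\delta W=m\omega$ uncut, so $o^*\in\Omega$. The blocks are disjoint and $p_R\le\mathrm{unc}_R$, so $P(o^*)\le m\omega$ at all times. Therefore $\Phi\ge e^{-m/2}$ throughout, and Algorithm 1 does not fail. It returns a cut of value at least $0.6W\ge\mathrm{opt}/2+\delta W/2$.

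In both cases the proposition follows from $\delta=\Theta(m^{-1/5})$. ∎

## 6 Lower Bound for Submodular Welfare with Identical Utilities

This section proves Theorem 1.4. Our building block is the $k$-item tight example of Feldman [8], placed on a tuple of items. For $\tau\in\mathcal N^k$, with repetitions allowed, let
$$f_\tau(S)=\frac{k\cdot\mathbf 1[\tau_j\in S\text{ for some }j]-|\{j:\tau_j\in S\}|}{k-1}.$$
This function is non-negative. It is submodular because it is a coverage function minus a linear function. For real weights $\nu$ on tuples, put $f_\nu=\sum_\tau\nu_\tau f_\tau$. If each of the vectors $y^1,\dots,y^k\in\mathbb R^{\mathcal N}$ sums to $1$, then expanding the product gives
$$f_{y^1\otimes\dots\otimes y^k}(S)=\frac{k\big(1-\prod_j(1-y^j(S))\big)-\sum_jy^j(S)}{k-1}.\tag{3}$$
This identity also holds when the vectors have negative entries. Tuples with a repeated item play the role that loops played in Section 3.

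*Proof of Theorem 1.4.* Let $\gamma=1/(12k^2)$, and take $C$ from Lemma 3.2. Set $d=q+k+1$ and $\eta=1/(Cd)$.

*The function seen by the algorithm.* Let $\nu_0$ be the distribution of a uniformly random tuple whose second entry is, with probability $\eta$, overwritten by its first. Then $f_{\nu_0}(S)=D(|S|/n)$, where
$$D(p)=\frac{k}{k-1}\Big[1-p-(1-\eta)(1-p)^k-\eta(1-p)^{k-1}\Big].$$
Run the algorithm on $f_{\nu_0}$, and let $Q_1,\dots,Q_{d-1}$ list its queries and its $k$ output sets. Since $D$ is concave, its welfare is at most
$$kD(1/k)=k\Big[\rho_k-\frac\eta k\Big(1-\frac1k\Big)^{k-2}\Big]\le k\Big[\rho_k-\frac{\eta}{3k}\Big].\tag{4}$$

*The hidden function.* Apply Lemma 3.2, whose hypothesis holds for large $n$. Put $y^j=x^j/n$, and set $c^u=\mathbf 1_u$ for $u\notin U$. Define
$$\nu=(1-\eta)\,y^1\otimes\dots\otimes y^k+\eta\sum_{u\in\mathcal N}y_u^1\;\mathbf 1_u\otimes c^u\otimes y^3\otimes\dots\otimes y^k.$$
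An entry $c^u_v$ can be negative only when $v\in P_2$. In that case $(1-\eta)y^2_v\ge1/n\ge\eta|c^u_v|$. So $\nu\ge0$, and $f_\nu$ is non-negative and submodular.

For every $i$, we have $y^j(Q_i)=|Q_i|/n$ and $c^u(Q_i)=\mathbf 1[u\in Q_i]$. Substituting into (3) gives $f_\nu(Q_i)=D(|Q_i|/n)$. Thus the algorithm behaves identically on $f_\nu$, and (4) still bounds its welfare.

*The optimal welfare.* Give $P_j$ to player $j$, and assign $Z$ arbitrarily. Each tuple in $P_1\times\dots\times P_k$ then contributes $1$ to every player. Let $\beta=1.1|Z|/n$, so that $y^j(P_j)\ge1-\beta$ and $y^1(U)\ge1-\beta-k\gamma$. We have $\beta=O(d\ln n/n)$, so a small enough $c_k$ ensures $k\beta\le\eta/(12k)$. Since $c^u(P_2)=1$ for $u\in U$, these tuples have total weight
$$(1-\eta)\prod_jy^j(P_j)+\eta\,y^1(U)\prod_{j\ge3}y^j(P_j)\ \ge\ 1-k\beta-\eta k\gamma\ \ge\ 1-\frac\eta{6k}.$$

Together with (4), this bounds the approximation ratio by
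$$\frac{\rho_k-\eta/(3k)}{1-\eta/(6k)}\le\rho_k-\frac{\eta}{6k}.$$
The theorem follows because $\eta\ge1/(C(k+2)q)$. ∎
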